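# WRAP: Optimal Communication for Linear Regression with Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many bits $K$ workers holding disjoint blocks of features must broadcast to fit a $d$-dimensional linear model as accurately as one machine with $n$ samples. For well-conditioned designs with signal-to-noise ratio $S$, and $n\gtrsim d\,(1/S+\log^2(2+S))$, the answer is
$$n\big(1+\min\{d,\ K\log(1+S),\ K\log K\}\big).$$
If the covariance is known to be the identity, $K\log(1+S)$ can be replaced by $S$, but any saving requires of order $Sn$ samples. The lower bounds hold for arbitrary interactive protocols with unlimited data. The upper bounds are attained by WRAP, an algorithm whose workers send partial predictions modulo a small integer.

## 1 Introduction

Many large datasets are assembled by joining tables that belong to different owners. Each owner records some attributes of a common set of individuals, and a model must be fitted to all attributes together. The same layout arises when a wide data matrix is spread over a cluster by columns.

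This raises two questions: (1) how many bits must be exchanged to retain the accuracy of a centralized estimator, and (2) what should those bits describe? For data divided by *samples*, there is a mature theory. Its proofs use the independence of the machines' inputs given the parameter. For data divided by *features*, the parameter describes the dependence between the inputs, and those proofs do not apply.

We study linear regression with $K$ workers and one label holder, all writing on a common blackboard. The usual algorithms exchange partial predictions, at a cost of $Kn$ real numbers per pass over $n$ samples. The two-party theory of correlation estimation (Hadar et al., 2019; Sahasranand and Tyagi, 2021) gives lower bounds of order $n$ bits. To our knowledge, it was open whether the factor $K$ is necessary on a blackboard, and how many bits each number needs.

We answer both questions. The factor $K$ is already necessary at constant signal-to-noise ratio, because the dependencies between blocks are unknown. With uncorrelated features, $O(n)$ bits suffice in that regime. As the noise decreases, the necessary precision rises to order $\log K$ bits per worker and sample, and then stops rising. Our algorithm WRAP (**wra**pped **p**redictions) attains these bounds. Each worker combines its own features with a short description of the contribution of the other blocks.

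**Outline and Contribution.** We review earlier work in §2 and define the model in §3. The algorithm is in §4. In §5 we state matching upper and lower bounds. The proofs are in the supplement. Their main new ingredient is Lemma 2, which limits what an interactive protocol can learn about a sum of Gaussian vectors when a noisy version of the sum is already public.

## 2 Related work

**Distributed samples.** Zhang et al. (2013) studied the communication needed to attain the centralized minimax risk. Braverman et al. (2016) obtained tight interactive bounds for Gaussian means, and Barnes et al. (2020) developed an approach through Fisher information. These results assume that the machines hold independent samples.

**Two dependent terminals.** Inference from separately compressed, dependent data is a classical topic (Han and Amari, 1998). Hadar and Shayevitz (2019) gave estimators of Gaussian correlations from unlimited samples. Hadar et al. (2019) proved that the optimal interactive squared error for a scalar correlation is of order $1/B$ with $B$ bits. Sahasranand and Tyagi (2021) treated the correlation of a vector with a scalar, and Rahmani et al. (2024) a covariance matrix split between two agents. This line of work is the closest to ours, and Lemma 3 is a Fisher information form of the inequality of Hadar et al. (2019).

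**Distributed features.** Chen et al. (2017) bound the number of rounds for optimization methods that satisfy a span restriction. Huang et al. (2022) construct coresets. Auddy et al. (2026) study minimax rates under differential privacy. For a sparse model, a recent preprint (arXiv:2612.12417) finds a total communication of order $Kn\log n$ over a range of parameters. It uses different accuracy criteria and charges separately for each recipient of a broadcast. Lower bounds with that accounting do not carry over to a blackboard.

**Coding for sums.** Recovering a sum from residues goes back to Körner and Marton (1979) and, for Gaussian sources, Krithivasan and Pradhan (2009). The order $K\log K$ also appears in testing whether $K$ integers sum to zero (Viola, 2015), with a matching one-way lower bound (Woodruff and Yang, 2019). Our sine score is related to that of Andrews (1974).

Our lower bound splits Gaussian noise among summands, as do proofs of the entropy power inequality (Stam, 1959; Verdú and Guo, 2006). It conditions on auxiliary variables that make the terminals independent, as in multiterminal source coding (Wagner et al., 2008).

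## 3 Problem Setting and Notation

Fix a constant $\kappa\ge2$. Let $\mathcal P$ be the class of distributions of $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$y=\langle x,\theta\rangle+\eta,\qquad \|\theta\|\le r,$$
where $\eta$ is independent of $x$ and, for all $u\in\mathbb R^d$ and $t\in\mathbb R$,
$$\Sigma:=\mathbb E xx^\top\succeq\kappa^{-1}I,\qquad \mathbb Ee^{\langle u,x\rangle}\le e^{\kappa\|u\|^2/2},\qquad \mathbb Ee^{t\eta}\le e^{\sigma^2t^2/2}.$$
In particular $\mathbb Ex=0$ and $\Sigma\preceq\kappa I$. Let $\mathcal P_0\subset\mathcal P$ be the subclass with $\Sigma=I$. The signal-to-noise ratio is $S=r^2/\sigma^2$.

Logarithms and entropies are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$.

**Feature-distributed protocols.** The coordinates are partitioned into $K$ nonempty blocks of arbitrary sizes. There are $N$ i.i.d. samples, where the protocol may choose any finite $N$. Worker $k$ sees block $x_k$ of every sample, and the label holder sees every $y$. All parties share a random seed $R$.

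At each step, $R$ and the blackboard determine whether to stop and, if not, who speaks. The speaker writes one bit, a measurable function of its data, $R$ and the blackboard. Given the final transcript $\Pi$, worker $k$ computes its block of the estimate $\widehat\theta$ from $\Pi$, $R$ and its own data.

**Dithered quantization.** To *quantize* a number $a$ with mesh $h$, take a fresh shared variable $\delta$, uniform on $[-\frac12,\frac12]$. Write the integer $\iota$ nearest to $a/h+\delta$, using a prefix code of length $O(\log(2+|\iota|))$. The reconstruction is $h(\iota-\delta)$. Its error is uniform on $[-h/2,h/2]$ and independent of the data (Lemma 9).

## 4 Algorithm

WRAP runs gradient descent on the population loss, with fresh samples at each stage.

> **Algorithm 1: WRAP**
>
> **Input:** target sample size $n$; parameters $\sigma,r,\kappa$.
>
> 1. Set $w_0=0$.
> 2. For $i=0,\dots,L-1$, perform Steps 3–5.
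> 3. Each worker obtains its block of an estimate $\widehat g$ of $\Sigma(\theta-w_i)$.
> 4. The workers round each coordinate of $\widehat g$ to the nearest multiple of $r_i/(2\kappa\sqrt d)$ and write the resulting vector $\widetilde g$.
> 5. Set $w_{i+1}=w_i+\widetilde g/\kappa$.
>
> **Output:** $w_L$.

**Input.** Put $\gamma=1-1/(2\kappa^2)$ and $r_i=\gamma^ir$. Let $L$ be the least integer with $r_L^2\le c_1\sigma^2d/n$. Define
$$D_i=d+L-i,\qquad m_i(v)=\lceil C_1vD_i/r_i^2\rceil .$$
The constants $c_1,c_2$ are sufficiently small and $C_1,C_2,C_3$ sufficiently large, depending on $\kappa$. We write $w_{i,k}$ for block $k$ of $w_i$.

**Step 3 (a): wrapped predictions, for $S\ge1$.** Put $v=\sigma^2+r_i^2$ and
$$h=\sqrt{v/K},\qquad Q=\lceil C_2\sqrt K\rceil,\qquad \alpha=2\pi/(Qh).$$
On each of $m_i(v)$ samples, the label holder quantizes $y$ and worker $k$ quantizes $\langle x_k,w_{i,k}\rangle$, all with mesh $h$. Each party writes only the residue modulo $Q$ of its integer, choosing a residue of least absolute value.

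Let $\widehat e$ be the reconstructed label minus the sum of the reconstructed partial predictions. The residues determine $\widehat e$ modulo $Qh$, so everyone can compute $\sin(\alpha\widehat e)$. Let $\widehat g$ be the sample average of $x\sin(\alpha\widehat e)/\alpha$.

**Alternative Step 3 (b): coarse features, for $S\ge1$.** Again put $v=\sigma^2+r_i^2$. On $m_i(v)$ samples the workers quantize every feature with mesh 1, giving a public $\widehat x$.

The label holder computes the sample average $g_0$ of $\widehat xy$. Worker $k$ computes the sample average $g_k$ of $\widehat x\langle x_k,w_{i,k}\rangle$. These $K+1$ vectors are quantized coordinatewise with mesh $c_2r_i/\sqrt{(K+1)D_i}$. Let $\widehat g$ be the reconstruction of $g_0-\sum_{k\ge1}g_k$.

**Alternative Step 3 (c): separate moments.** Quantize $m_i(\sigma^2+r^2)$ labels with mesh $\sqrt{\sigma^2+r^2}$. Estimate $\Sigma\theta$ by averaging $x$ times the reconstructed label.

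If $\Sigma=I$ is known, subtract $w_i$. Otherwise, quantize all partial predictions on $m_i(r^2)$ samples with mesh $r/\sqrt K$, and subtract the average of $x$ times their reconstructed sum.

**Steps 4 & 5.** Step 4 uses the same prefix code and is cut off after $C_3d$ bits. If it is cut off, or if $\|\widetilde g\|>2\kappa r_i$, we set $w_{i+1}=w_i$ instead.

**Communication costs.** We use the applicable version of Step 3 with the smallest cost bound. A stage takes at most three rounds of simultaneous messages. The output is public.

## 5 Analysis

Our benchmark is $\sigma^2d/n$, the order of the minimax risk of one machine with $n$ samples.

**Definition 1 (Communication complexity).** On a class of distributions, the *risk* of a protocol is the supremum of $\mathbb E\|\widehat\theta-\theta\|^2$. Its *cost* is the supremum of the expected number of bits written. Let $B^*(n)$ be the infimum of the cost over protocols with risk at most $\sigma^2d/n$ on $\mathcal P$. Define $B_0^*(n)$ likewise for $\mathcal P_0$.

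**Assumption 1.**

- (A1) $2\le K\le d$ and $d\ge3$.
- (A2) $n\ge64\,d\,(1+1/S)$.
- (A3) $n\ge d\log^2(2+S)$.

A condition like (A2) is needed, since the estimate zero meets the target when $n\le d/S$. Condition (A3) is used only for the upper bounds, to absorb the cost of the early stages. Define
$$\varphi=\min\{d,\ K\log(1+S),\ K\log K\},\qquad \varphi_0=\min\{d,\ S,\ K\log K\}.$$

**Theorem 1.** *Under Assumption 1, for every partition of the features,*
$$B^*(n)\asymp n(1+\varphi),\qquad B_0^*(n)\asymp n(1+\varphi_0).$$
*WRAP attains both bounds in $O(\log(Sn/d))$ rounds, using $O(n)$ samples for the first and $O(n(1+S))$ for the second. The lower bounds hold for Gaussian data, with absolute constants. The lower bound $\Omega(n\varphi)$ on $\mathcal P$ holds even if every worker receives all labels for free.*

For $d\ge K\log K$, the optimal cost divided by $n$ has the following order.

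| Signal-to-noise ratio | Unknown covariance | Identity covariance |
|---|---|---|
| $S\le1$ | $1+KS$ | $1$ |
| $1\le S\le K$ | $K\log(1+S)$ | $S$ |
| $S\ge K$ | $K\log K$ | $\min\{S,K\log K\}$ |

The saving in the last column comes from treating the other blocks as noise, which takes additional samples. The next result shows that these samples are necessary.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under (A1) and (A2), every protocol that uses $N\le cSn$ samples and has risk at most $\sigma^2d/n$ on $\mathcal P_0$ has cost at least $c\,n(1+\varphi)$.*

The logarithm in $\varphi$ has a simple source. To estimate their coefficients, some workers need information about the residual, which involves a sum over the other workers. We can split the residual noise among $j$ of those workers, for many different $j$. Each choice shows that their messages carry information at a different resolution, and the costs of these resolutions add up.

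## 6 Discussion

We have found the communication needed for the centralized rate in well-conditioned linear regression with distributed features. For $S\ge1$, unknown covariance and $d\ge K\log K$, exchanging partial predictions is optimal once their precision is chosen correctly and their leading digits are dropped.

We have not determined the dependence on $\kappa$, or the cost in the nearly noiseless range excluded by Assumption 1. Our bounds are worst-case, and a signal concentrated on a few workers may be cheaper to learn. The number of rounds needed at optimal cost also remains open.

# Supplementary Information

## SI.1 Hard instances

Call the $J=\lfloor K/2\rfloor$ workers with the smallest blocks *signal workers*, and the others *probe workers*. The probe workers hold $p\ge d/2$ features in total. By (A1), $p\ge2$, so $p-1\ge d/4$.

Let $z_1,\dots,z_J,\xi$ be independent standard Gaussians. The first feature of signal worker $k$ is $z_k$. Its other features are standard Gaussians independent of everything else, and we treat them as part of the seed $R$. Put
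$$\lambda=S/4,\qquad \bar z=J^{-1/2}\sum_kz_k,\qquad y=\sigma(\sqrt\lambda\,\bar z+\xi).$$

We use two families, which differ in a standard Gaussian variable $u$ and a scalar $a$:
$$\text{I:}\quad u=\xi,\quad a=1;\qquad\qquad \text{II:}\quad u=\frac{\sqrt\lambda\,\xi-\bar z}{\sqrt{1+\lambda}},\quad a=\sqrt{\frac\lambda{1+\lambda}}.$$
In Family II, $u$ is independent of $y$.

Set $\rho^2=4d/(a^2n)$, which is at most $1/4$ by (A2). For $\beta\in\mathbb R^p$ with $\|\beta\|=\rho$, define the probe features as
$$x_{\rm pr}=\beta u+(I-\beta\beta^\top)^{1/2}g,$$
where $g\sim\mathcal N(0,I_p)$ is independent. Denote the resulting distribution by $P_\beta$. Under it,
$$x_{\rm pr}\sim\mathcal N(0,I_p),\qquad u\mid x_{\rm pr}\sim\mathcal N(\langle\beta,x_{\rm pr}\rangle,\,1-\rho^2).$$

For $N$ samples we write $Z_k,\bar Z,\xi,Y,U\in\mathbb R^N$ for the stacked variables, and $A\in\mathbb R^{N\times p}$ for the probe features.

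**Lemma 1.** *Family I lies in $\mathcal P_0$ and Family II lies in $\mathcal P$. In each family the coefficient vector of $x_{\rm pr}$ is $b\beta$, where $b\ge\sigma a$ is the same for all $\beta$.*

*Proof.* All variables are jointly Gaussian. The regression residual is therefore independent of $x$. Its variance is at most $\sigma^2$, the variance left by regression on $\bar z$ alone.

In Family I, $\Sigma=I$ and $b=\sigma$. By (A2), $\|\theta\|^2=\sigma^2(\lambda+\rho^2)\le r^2$.

In Family II, the eigenvalues of $\Sigma$ are $1$ and $1\pm\rho/\sqrt{1+\lambda}$, all in $[1/2,3/2]$. The vector $\widetilde x=x_{\rm pr}+\beta\bar z/\sqrt{1+\lambda}$ is independent of $(z_k)$. It has covariance $I-\beta\beta^\top/(1+\lambda)$, and $\mathbb E\widetilde x\xi=a\beta$. Hence
$$\mathbb E[y\mid x]=\sigma\sqrt\lambda\,\bar z+b\langle\beta,\widetilde x\rangle,\qquad b=\frac{\sigma a}{1-\rho^2/(1+\lambda)}\le\tfrac43\sigma\sqrt\lambda.$$
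Thus $\|\theta\|\le\sigma\sqrt\lambda+b\rho^2+b\rho\le2\sigma\sqrt\lambda=r$. ∎

## SI.2 Proofs of main results

**Proof roadmap.** Lemma 2 bounds what a transcript reveals about a sum. Lemmas 3 and 4 convert this into a bound on the Fisher information about $\beta$. Lemma 5 shows that accurate estimation requires large Fisher information. We then analyze WRAP.

We use two standard properties of protocols, both conditional on the public information. First, the inputs that produce a given transcript form a product set. Independent inputs therefore remain independent given the transcript. Second, the possible transcripts are prefix-free, so their entropy is at most their expected length.

### SI.2.1 Lower bounds

Define the nondecreasing function
$$\Lambda(\lambda)=\log\big(2\max\{1,\min\{\lambda,J\}\}\big).$$

**Lemma 2 (Information about a sum).** *Let $Z_1,\dots,Z_J,G\sim\mathcal N(0,I_N)$ and $R'$ be independent, and let $\bar Z=J^{-1/2}\sum_kZ_k$. For any $\lambda>0$, put*
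$$V=\sqrt\lambda\,\bar Z+G,\qquad \Xi=\frac{\sqrt\lambda\,G-\bar Z}{\sqrt{1+\lambda}}.$$
*Suppose that player $k$ knows $Z_k$ and that $(V,R')$ is public. Every protocol of expected length at most $B$ satisfies*
$$\mathbb E\big\|\mathbb E[\Xi\mid\Pi,V,R']\big\|^2\le\frac{32B}{J\Lambda(\lambda)}.$$

*Proof.* Write $\mathcal C=(V,R')$ and $T=J/\lambda$, so that
$$\sqrt T\,V=\sum_kZ_k+\sqrt T\,G.$$
Let $\prod_kE_k(\Pi,\mathcal C)$ be the set of inputs consistent with the transcript. Let $B_k$ be the expected number of bits written by player $k$, and let $Z_{-k}$ denote the inputs of the other players.

*Step 1: one player at one resolution.* For $0<t<T$, split the noise into independent Gaussian parts,
$$\sqrt T\,G=\sqrt t\,G_k+\sqrt{T-t}\,G'',$$
and put $W_k=Z_k+\sqrt t\,G_k$. Given $(W_k,Z_{-k},\mathcal C)$, the law of $Z_k$ is
$$\mathcal N\Big(\frac{W_k}{1+t},\ \frac t{1+t}I\Big).\tag{1}$$
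Conditioning also on $\Pi$ restricts this law to $E_k(\Pi,\mathcal C)$. Let $\mu_k$ be the resulting change in its mean. This is a function of $(\Pi,\mathcal C,W_k)$ only. Define $e_k(t)=\mathbb E\|\mu_k\|^2$, with $e_k(0)=0$.

The pair $(Z_{-k},\mathcal C)$ determines $Z_k+\sqrt T\,G$. Put $s=1/t-1/T$, and let $O_s=\sqrt s\,Z_k+G'$ with fresh standard Gaussian noise $G'$. We can realize $W_k$ as
$$W_k=t\Big(\frac{Z_k+\sqrt T\,G}{T}+\sqrt s\,O_s\Big).$$
Indeed, each coordinate of $W_k-Z_k$ then has variance $t$, and covariance $t$ with the same coordinate of $\sqrt T\,G$.

So, given $(Z_{-k},\mathcal C)$, observing $W_k$ is equivalent to observing $O_s$. Lemma 7 and the substitution $s=1/t-1/T$ give
$$\int_0^Te_k(t)\frac{dt}{t^2}\le2H(\Pi\mid Z_{-k},\mathcal C)\le2B_k.\tag{2}$$
For the last inequality, note that given $(Z_{-k},\mathcal C)$ the bits of player $k$ form a prefix code for $\Pi$.

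*Step 2: splitting the noise among players.* Fix $t_1,\dots,t_J\in[0,T)$ with sum at most $T$. Write
$$\sqrt T\,G=\sum_{k=1}^J\sqrt{t_k}\,G_k+\Big(T-\sum_kt_k\Big)^{1/2}G_0,\qquad W_k=Z_k+\sqrt{t_k}\,G_k,$$
with independent standard Gaussian vectors $G_0,\dots,G_J$.

The tuple $\mathcal F=(W_1,\dots,W_J,G_0,R')$ determines $\mathcal C$. Given $\mathcal F$, the $Z_k$ are independent with the laws (1) for $t=t_k$. They remain independent given $(\Pi,\mathcal F)$. Consequently, the vector $\mu_k$ of Step 1 at $t=t_k$ satisfies
$$\mu_k=\mathbb E\Big[Z_k-\frac{W_k}{1+t_k}\,\Big|\,\Pi,\mathcal F\Big],\qquad \mathbb E\|\mu_k\|^2=e_k(t_k).$$
For $k\ne l$, independence given $(\Pi,\mathcal F)$ yields
$$\mathbb E\langle\mu_k,\mu_l\rangle=\mathbb E\Big\langle Z_k-\frac{W_k}{1+t_k},\ Z_l-\frac{W_l}{1+t_l}\Big\rangle=0.$$

Define $q_k=\mathbb E[Z_k-G/\sqrt T\mid\Pi,\mathcal C]$, which does not depend on the splitting. We have
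$$(1+t_k)Z_k-W_k=t_kZ_k-\sqrt{t_k}\,G_k,\qquad \mathbb E[G_k\mid Z_1,\dots,Z_J,G,R']=\sqrt{t_k/T}\,G.$$
It follows that $\mathbb E[(1+t_k)\mu_k\mid\Pi,\mathcal C]=t_kq_k$. By Jensen's inequality and orthogonality,
$$\mathbb E\Big\|\sum_kt_kq_k\Big\|^2\le\sum_k(1+t_k)^2e_k(t_k).\tag{3}$$

*Step 3: averaging over resolutions.* Put $T'=\min\{J,T\}$. Draw $t$ from the interval
$$\big(T'/(2J),\ \min\{1,T\}\big)$$
with density $1/(t\Lambda)$, where $\Lambda=\Lambda(\lambda)$ is the logarithm of the ratio of the endpoints.

Choose a uniformly random set of $j(t)=\min\{J,\lfloor T'/t\rfloor\}$ players. Give them $t_k=t$, and give the others $t_k=0$. On this interval,
$$T'/2\le t\,j(t)\le T'.$$
The splitting is therefore admissible. All $t_k$ have the same mean, which is at least $T'/(2J)$. Each $t_k$ is at most 1 and, away from zero, has density at most $T'/(J\Lambda t^2)$.

Average (3) over the splitting, using convexity on the left and (2) on the right:
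$$\Big(\frac{T'}{2J}\Big)^2\,\mathbb E\Big\|\sum_kq_k\Big\|^2\le\frac{8T'B}{J\Lambda}.$$
Finally, $\sum_kq_k=-\sqrt{J(1+\lambda)}\;\mathbb E[\Xi\mid\Pi,\mathcal C]$ and $T'(1+\lambda)\ge J$. Substitution proves the claim. ∎

**Lemma 3 (Inner products).** *Let $F,G\sim\mathcal N(0,I_N)$ be independent. Suppose that they are also conditionally independent given a discrete variable $\Pi$ of finite entropy. Then*
$$\mathbb E\langle F,\mathbb E[G\mid\Pi]\rangle^2\le2I(\Pi;F)+2I(\Pi;G).$$

*Proof.* Let $m=\mathbb E[G\mid\Pi]$, $M=\mathbb E[FF^\top\mid\Pi]$ and $\Gamma=\operatorname{Cov}(G\mid\Pi)$. The two independence assumptions give
$$N=\mathbb E\langle F,G\rangle^2=\mathbb E\operatorname{tr}(M\Gamma)+\mathbb E\langle F,m\rangle^2.$$
Apply $1-s\le-\log s$ to the eigenvalues of $M^{1/2}\Gamma M^{1/2}$:
$$\mathbb E\langle F,m\rangle^2\le-\mathbb E\log\det M-\mathbb E\log\det\Gamma.$$
Since $M\succeq\operatorname{Cov}(F\mid\Pi)$, Lemma 8 finishes the proof. ∎

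Now fix a protocol of cost at most $B$ and one of the two families. Let
$$\mathcal O=(\Pi,A,R)\ \text{ in Family I},\qquad \mathcal O=(\Pi,A,R,Y)\ \text{ in Family II}.$$
In Family II we allow every worker to use $Y$. In both families, the outputs of the probe workers are functions of $\mathcal O$.

Relative to the model with $\beta=0$, the full data have density
$$\ell_\beta=(1-\rho^2)^{-N/2}\exp\Big(\frac{\|U\|^2}2-\frac{\|U-A\beta\|^2}{2(1-\rho^2)}\Big).$$
Thus $\mathcal O$ has density $f_\beta=\mathbb E_0[\ell_\beta\mid\mathcal O]$.

Let $\nabla$ denote the gradient along the sphere $\|\beta\|=\rho$. For fixed $A$, the function $\ell_\beta$ and its derivatives are bounded uniformly in $U$ and $\beta$. So $f_\beta$ is smooth and positive, and
$$\nabla\log f_\beta=\mathbb E_\beta[\nabla\log\ell_\beta\mid\mathcal O].$$
Write $\Phi(\beta)=\mathbb E_\beta\|\nabla\log f_\beta\|^2$.

**Lemma 4 (Fisher information).** *For every $\beta$ on the sphere, $\Phi(\beta)\le\frac{16}3\big(B+(p-1)\mathcal I\big)$, where*
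$$\mathcal I=\frac{\min\{2B,N\}}{1+\lambda}+\frac{32B}{J\Lambda(\lambda)}\ \text{ in Family I},\qquad \mathcal I=\frac{16B}{J\Lambda(\lambda)}\ \text{ in Family II}.$$

*Proof.* Work under $P_\beta$. Let $A_1,\dots,A_{p-1}$ be the images under $A$ of an orthonormal basis of $\beta^\perp$. They are independent standard Gaussian vectors, independent of $(Z_1,\dots,Z_J,Y,A\beta,R)$.

Put $\mathcal D=(A\beta,R)$ in Family I and $\mathcal D=(A\beta,R,Y)$ in Family II. The vector
$$\widetilde U=(U-A\beta)/\sqrt{1-\rho^2}$$
is standard Gaussian and independent of $\mathcal D$. The coordinates of $\nabla\log\ell_\beta$ are $\langle A_j,\widetilde U\rangle/\sqrt{1-\rho^2}$.

Given $\mathcal D$, the protocol runs between two sides with independent inputs, $(A_j)_j$ and $(Z_1,\dots,Z_J,Y)$. These remain independent given $(\Pi,\mathcal D)$. Therefore
$$\Phi(\beta)\le\frac43\sum_j\mathbb E\big\langle A_j,\mathbb E[\widetilde U\mid\Pi,\mathcal D]\big\rangle^2.$$

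Let $O_s=\sqrt s\,\widetilde U+G'$, with fresh standard Gaussian noise $G'$. Apply Lemma 3, conditionally on $\mathcal D$, to $A_j$ and $O_1/\sqrt2$. It bounds the $j$th summand by
$$4I(\Pi;A_j\mid\mathcal D)+4I(\Pi;O_1\mid\mathcal D).$$
Independence of the $A_j$ gives $\sum_jI(\Pi;A_j\mid\mathcal D)\le H(\Pi\mid\mathcal D)\le B$.

It remains to show that $I(\Pi;O_1\mid\mathcal D)\le\mathcal I$. Write $\widetilde U_s=\widetilde U-\mathbb E[\widetilde U\mid\mathcal D,O_s]$, whose coordinates have variance $1/(1+s)$. By Lemma 7,
$$I(\Pi;O_1\mid\mathcal D)=\frac12\int_0^1\mathbb E\big\|\mathbb E[\widetilde U_s\mid\Pi,\mathcal D,O_s]\big\|^2ds.\tag{4}$$
We fix $s$ and bound the integrand with Lemma 2. In both applications, $(V,R')$ determines the data of the label holder and the probe workers. Their bits can therefore be attributed to player 1.

*Family II.* Here $U$ is a linear combination of $Y$ and $\bar Z$. By successive subtraction and rescaling, $(Y,A\beta,O_s)$ is equivalent to three observations
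$$\nu_1\bar Z+\xi,\qquad \nu_2\bar Z+g_\parallel,\qquad \nu_3\bar Z+G'.$$
Here $\nu_1=\sqrt\lambda$, and $g_\parallel$ stacks the components of $g$ along $\beta$. The three noise vectors are independent, standard Gaussian, and independent of the $Z_k$.

An orthogonal transformation turns this triple into $V=\sqrt{\lambda'}\,\bar Z+G$ and two vectors of pure noise, where $\lambda'=\sum_i\nu_i^2\ge\lambda$. Let $R'$ consist of those two vectors, $R$ and $(A_j)_j$. Define $\Xi$ as in Lemma 2 with parameter $\lambda'$.

Both $\widetilde U_s$ and $\Xi$ are multiples of $\bar Z-\mathbb E[\bar Z\mid V]$, so $\widetilde U_s=\pm\Xi/\sqrt{1+s}$. By Jensen's inequality and Lemma 2, the integrand in (4) is at most $32B/(J\Lambda(\lambda))$.

*Family I.* Write
$$\xi=\mathbb E[\xi\mid A\beta,O_s]+\sqrt v\,G,\qquad 0<v\le1,$$
with $G$ standard Gaussian. Then $\widetilde U_s=G/\sqrt{1+s}$. The variables $Z_1,\dots,Z_J$, $G$ and $R'=(R,A,O_s)$ are independent.

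Given $R'$, the label vector is equivalent to $V=\sqrt{\lambda'}\,\bar Z+G$, where $\lambda'=\lambda/v\ge\lambda$. With $\Xi$ as in Lemma 2,
$$G=\frac V{1+\lambda'}+\sqrt{\frac{\lambda'}{1+\lambda'}}\;\Xi.$$
Lemma 8 and Jensen's inequality give
$$\mathbb E\|\mathbb E[V\mid\Pi,R']\|^2\le(1+\lambda')\min\{2B,N\}.$$
Together with Lemma 2 and Jensen's inequality, this bounds the integrand in (4) by
$$\frac{2\min\{2B,N\}}{1+\lambda}+\frac{64B}{J\Lambda(\lambda)}.$$
Integration proves both cases. ∎

The next lemma is a spherical form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.** *If the protocol has risk at most $\sigma^2d/n$ on the family, then*
$$\sup_\beta\Phi(\beta)\ge\tfrac3{64}(p-1)a^2n.$$

*Proof.* Draw $\beta$ uniformly from the sphere and let $\bar\beta=\mathbb E[\beta\mid\mathcal O]$. By Lemma 1, the probe workers' outputs divided by $b$ estimate $\beta$ with mean squared error at most $d/(a^2n)=\rho^2/4$. The posterior mean is at least as accurate, so $\mathbb E\|\bar\beta\|^2\ge3\rho^2/4$.

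Integration by parts on the sphere gives
$$\int\nabla f_\beta\,d\beta=\frac{p-1}{\rho^2}\int\beta f_\beta\,d\beta.$$
Hence $\bar\beta=\frac{\rho^2}{p-1}\mathbb E[\nabla\log f_\beta\mid\mathcal O]$. By Jensen's inequality,
$$\frac{3\rho^2}4\le\frac{\rho^4}{(p-1)^2}\sup_\beta\Phi(\beta).$$
Now use $\rho^2=4d/(a^2n)$ and $p-1\ge d/4$. ∎

**Proof of the lower bounds in Theorem 1.** All constants here are absolute. Lemmas 4 and 5 give
$$\frac{4B}d+\mathcal I\ge\frac9{1024}a^2n.\tag{5}$$
Since $J\ge K/3$ and $\lambda=S/4$,
$$J\Lambda(\lambda)\gtrsim K\min\{\log(2+S),\log K\}.\tag{6}$$

For Family I, (5) yields $B\gtrsim n\min\{d,1+S,J\Lambda(\lambda)\}$. By (6), $J\Lambda(\lambda)\gtrsim1+S$ when $S\le K$, and $J\Lambda(\lambda)\gtrsim K\log K$ when $S>K$. Thus $B\gtrsim n(1+\varphi_0)$.

For Family II, (5) yields
$$B\gtrsim n\min\{1,S\}\min\{d,J\Lambda(\lambda)\}.$$
For $S\ge1$, this is $\gtrsim n\varphi$ by (6). For $S<1$, it is $\gtrsim nSK\ge n\varphi$, because $d\ge K$. This argument allowed free labels.

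Finally, $\mathcal P_0\subset\mathcal P$, so Family I also gives $B^*(n)\gtrsim n$. ∎

**Proof of Theorem 2.** Use Family I. If $N\le cSn$, the first term of $\mathcal I$ is at most $4cn$. For small $c$, this is less than half the right side of (5). Therefore $B\gtrsim n\min\{d,J\Lambda(\lambda)\}\gtrsim n(1+\varphi)$. ∎

### SI.2.2 Upper bounds

The cut-off rule ensures that $\|w_{i+1}-w_i\|\le2r_i$. Hence $\|w_i\|\lesssim r$ always.

By (A2), $1\le L\lesssim\log(Sn/d)$. By (A3) and $\log^2(n/d)\lesssim n/d$, we have $dL^2\lesssim n$. Summing a geometric series gives
$$\sum_{i<L}\frac{D_i}{r_i^2}\lesssim\frac d{r_L^2}\lesssim\frac n{\sigma^2},\qquad\text{and}\qquad\sum_{i<L}D_i\le2dL^2\lesssim n.\tag{7}$$

**Lemma 6 (One stage).** *Condition on the past and suppose that $\Delta=\theta-w_i$ has norm at most $r_i$. With probability at least $1-e^{-(L-i)}$, each version of Step 3 satisfies*
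$$\|\widehat g-\Sigma\Delta\|\le r_i/(4\kappa).$$
*On this event, $\|\theta-w_{i+1}\|\le r_{i+1}$.*

*Proof.* We first bound the sampling error. Each version averages, over $m_i(v)$ samples, a vector of sub-Gaussian norm $O(1)$ times a scalar of sub-Gaussian norm $O(\sqrt v)$, with $v\ge r_i^2$. In (a) the scalar is bounded by $1/\alpha$. In (b) the relevant average is $g_0-\sum_kg_k$, and the scalar is $\langle x,\Delta\rangle+\eta$. In (c) there are at most two averages.

By Lemma 10 with $t=L-i$ and $C_1$ large, each average is within $r_i/(8\kappa)$ of its mean, except with probability $e^{-(L-i)}/2$.

In (c) the estimates are unbiased by Lemma 9, which proves the claim.

In (b) the mean is $\Sigma\Delta$. The final quantization adds an error of sub-Gaussian norm $O(c_2r_i/\sqrt{D_i})$. By Lemma 10 with $c_2$ small, its length is at most $r_i/(8\kappa)$, except with probability $e^{-(L-i)}/2$.

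In (a) we must bound the bias. Write $\widehat e=\langle x,\Delta\rangle+\zeta$, where $\zeta$ collects $\eta$ and the quantization errors. Then $\zeta$ is independent of $x$ and $\mathbb E\zeta^2\lesssim v$. In particular, $\mathbb E[x\sin(\alpha\zeta)]=0$. For every real $s$,
$$\Big|\frac{\sin(\alpha(s+\zeta))-\sin(\alpha\zeta)}\alpha-s\Big|\le\frac{\alpha^2}2|s|(|s|+|\zeta|)^2.$$
Take $s=\langle x,\Delta\rangle$, test against a unit vector, and use the bounded fourth moments of $x$:
$$\big\|\mathbb E[x\sin(\alpha\widehat e)/\alpha]-\Sigma\Delta\big\|\lesssim\alpha^2\|\Delta\|(\|\Delta\|^2+v)\lesssim r_i/C_2^2.$$
Choose $C_2$ so that this is at most $r_i/(8\kappa)$, and then choose $C_1$.

For the last assertion, rounding in Step 4 adds an error of at most $r_i/(4\kappa)$. Thus $\|\widetilde g\|\le2\kappa r_i$. The integers written have squared sum at most $16\kappa^4d$, so they take $O(d)$ bits and no cut-off occurs. Therefore
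$$\|\theta-w_{i+1}\|\le\|(I-\Sigma/\kappa)\Delta\|+\frac{r_i}{2\kappa^2}\le\gamma r_i.\qquad∎$$

**Proof of the upper bounds in Theorem 1.** If the event of Lemma 6 first fails at stage $i$, the final error is at most $r_i+2\sum_{j\ge i}r_j\lesssim r_i$. Since $\gamma\ge7/8$,
$$\mathbb E\|\theta-w_L\|^2\lesssim r_L^2+\sum_{i<L}e^{-(L-i)}r_i^2\lesssim r_L^2.$$
This is at most $\sigma^2d/n$ for small $c_1$. Step 4 costs $O(dL)=O(n)$ bits in total. We bound the cost of Step 3 using Lemma 9 and (7).

*(a)* This version uses $O(n)$ samples. Each residue takes $O(\log K)$ bits. A residue is also no larger in absolute value than the original integer, and
$$\sum_k\mathbb E\langle x_k,w_{i,k}\rangle^2\lesssim r^2.$$
So the workers write $O(K\log(2+r^2/v))=O(K\log(1+S))$ expected bits per sample. The label holder adds $O(\log K)$. The total is
$$O\big(nK\min\{\log(1+S),\log K\}\big).$$

*(b)* This version uses $O(n)$ samples, whose features cost $O(dn)$ bits. Since $m_i(v)\ge d$ and $S\ge1$,
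$$\sum_{k=0}^K\mathbb E\|g_k\|^2\lesssim\Big(1+\frac d{m_i(v)}\Big)(\sigma^2+r^2)\lesssim r^2.$$
Writing these vectors therefore costs
$$O\Big(Kd\log\Big(2+\frac{r^2D_i}{r_i^2d}\Big)\Big)=O(KdL)$$
expected bits per stage. Over all stages this is $O(KdL^2)=O(Kn)$. As $K\le d$, the total is $O(dn)$.

*(c)* The labels take $O(n(1+S))$ samples and bits. If $\Sigma$ is unknown, the partial predictions take a further $O(nS)$ samples and $O(nSK)$ bits.

On $\mathcal P$, use (c) when $S\le1$, and otherwise the cheaper of (a) and (b). This gives cost $O(n(1+\varphi))$ with $O(n)$ samples. On $\mathcal P_0$, use the cheapest applicable version. This gives cost $O(n(1+\varphi_0))$ with $O(n(1+S))$ samples. In both cases there are at most $3L$ rounds. ∎

## SI.3 Supporting results

**Lemma 7 (Information and estimation error).** *Let $Z$ have finite second moment, let $\mathcal C$ be arbitrary, and let $\Pi$ be discrete. Put $O_s=\sqrt s\,Z+G'$, where $G'$ is standard Gaussian and independent of $(Z,\mathcal C,\Pi)$. For every $\tau>0$,*
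$$\frac12\int_0^\tau\mathbb E\big\|\mathbb E[Z\mid\Pi,\mathcal C,O_s]-\mathbb E[Z\mid\mathcal C,O_s]\big\|^2ds=I(\Pi;O_\tau\mid\mathcal C)\le H(\Pi\mid\mathcal C).$$

*Proof.* The identity of Guo et al. (2005), applied conditionally, states that
$$I(Z;O_\tau\mid\mathcal C)=\frac12\int_0^\tau\mathbb E\|Z-\mathbb E[Z\mid\mathcal C,O_s]\|^2ds.$$
Subtract the same identity with $(\Pi,\mathcal C)$ in place of $\mathcal C$. The left sides differ by $I(\Pi;O_\tau\mid\mathcal C)$, by the chain rule. The integrands differ by the stated quantity, by Pythagoras' theorem. ∎

**Lemma 8 (Gaussian maximum entropy).** *If $G\sim\mathcal N(0,I_N)$, $\Pi$ is discrete with finite entropy, and $\Gamma=\operatorname{Cov}(G\mid\Pi)$, then*
$$\mathbb E\|\mathbb E[G\mid\Pi]\|^2=\mathbb E\operatorname{tr}(I-\Gamma)\le-\mathbb E\log\det\Gamma\le2I(\Pi;G).$$

*Proof.* Use, in order, the law of total variance, the inequality $1-s\le-\log s$, and the fact that a Gaussian maximizes differential entropy for a given covariance. ∎

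**Lemma 9 (Dithering and coding; Schuchman, 1964; Elias, 1975).** *Quantize random numbers $a_1,\dots,a_M$ with mesh $h$ and independent dithers. The errors are i.i.d. uniform on $[-h/2,h/2]$ and independent of the data. The expected number of bits is*
$$O\Big(M\log\Big(2+\frac{\sum_j\mathbb Ea_j^2}{Mh^2}\Big)\Big).$$

*Proof.* Given the data, the fractional parts of $a_j/h+\delta_j$ are independent and uniform. Elias' code, with a sign bit, uses $O(\log(2+a_j^2/h^2))$ bits for the $j$th integer. Apply Jensen's inequality. ∎

**Lemma 10 (Concentration).** *Let $(a_j,b_j)\in\mathbb R^d\times\mathbb R$, $j\le m$, be i.i.d., with $a_j$ and $b_j$ of sub-Gaussian norm at most 1. Let $t\ge1$ and $m\ge d+t$. For an absolute constant $C$, each of the following holds with probability at least $1-e^{-t}/2$:*
$$\Big\|\frac1m\sum_j\big(a_jb_j-\mathbb Ea_jb_j\big)\Big\|\le C\sqrt{\frac{d+t}m},\qquad \|a_1\|\le C\sqrt{d+t}.$$

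*Proof.* In a fixed unit direction, $a_jb_j$ is sub-exponential and Bernstein's inequality applies (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). For the second bound, use the sub-Gaussian tail. In both cases, take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. ∎
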